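\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Haus}{\mathcal H}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{A Discontinuous Convex Function on a Locally Compact Space with Extendable Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brunel and Pansu gave a complete proof that real-valued geodesically convex functions on Riemannian manifolds are continuous. They left open the case of locally compact geodesic spaces in which geodesics can be extended. We show that continuity fails in this generality, where no curvature bound is imposed. We construct a proper, uniquely geodesic space of dimension four in which every geodesic extends to a line, and a real-valued, lower semicontinuous convex function on it that is not continuous. The space can be chosen bi-Lipschitz to a subset of $\R^5$ and Ahlfors regular at small scales, with the function discontinuous on a set of positive measure.
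\end{abstract}

\section{Introduction}

A real-valued convex function on a Euclidean space is continuous \cite[Theorem 10.1]{rockafellar}. The same holds for geodesically convex functions on Riemannian manifolds. This was stated by Udri\c{s}te \cite{udriste}, and Brunel and Pansu \cite{brunelpansu} supplied the missing step, namely that such functions are locally bounded from above. They then raised the question of continuity in locally compact geodesic spaces. They gave a discontinuous convex function on a compact star whose branches have lengths $1/n$, and observed that geodesics through the point of discontinuity cannot be extended by a definite amount. They called a point \textit{geodesically interior} when such extensions do exist. Where geodesics can be extended, continuity again reduces to local boundedness, by an argument of Lewis, L\'opez-Acedo and Nicolae \cite[Lemma 4.3]{lewis}. This leaves the following question: on a locally compact geodesic space, is every real-valued convex function continuous at geodesically interior points?

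We show that the answer is negative, even if the space is finite dimensional, geodesics are unique, every geodesic extends to a line and the function is lower semicontinuous. In fact, the star of \cite{brunelpansu} embeds as a convex subset of such a space, and its discontinuous function has a convex extension.

The difficulty is to extend geodesics past the tips of the branches. Attaching a ray to each tip destroys local compactness. Taking an $\ell^1$ product with a normed space preserves local compactness and lets geodesics turn into the new factor, but it creates too many geodesics for the function to remain convex. We take the $\ell^1$ product with $(\R^3,\|\cdot\|_\infty)$ and perturb it slightly, so that just one of the old geodesics survives between any two points. The survivors are built from lifts of tropical segments \cite{develin}, which are known to be particular geodesics, among many, of the tropical metric (see, e.g., \cite{lin}). We use three dimensions because every facet of the cube $[-1,1]^3$ has a vertex with positive coordinate sum. Thanks to this fact, a geodesic that reaches a tip can always continue in a direction where our function increases fast.

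\section{Main result}

Let $(M,d)$ be a metric space. A \textit{geodesic} from $p$ to $q$ is a path $\gamma:[0,1]\to M$ with these endpoints such that $d(\gamma(s),\gamma(t))=|s-t|d(p,q)$ for all $s,t$. We also use the word for its unit speed reparametrization. The space is (\textit{uniquely}) \textit{geodesic} if any two points are joined by a (unique) geodesic, and \textit{proper} if its closed balls are compact. A geodesic \textit{extends to a line} if its image lies in a subset of $M$ isometric to $\R$. If all geodesics extend to lines, then all points are geodesically interior in the sense of \cite{brunelpansu}. A function $f:M\to\R$ is \textit{geodesically convex} if $f(\gamma(t))\leq(1-t)f(\gamma(0))+tf(\gamma(1))$ for all geodesics $\gamma$ and all $t\in[0,1]$. A set is geodesically convex if it contains all geodesics between its points.

\begin{theorem}\label{thm:main}
There exist a proper, uniquely geodesic space $M$ of topological and Hausdorff dimension $4$, in which every geodesic extends to a line, and a lower semicontinuous, geodesically convex function $f:M\to[0,\infty)$ that is not continuous.
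\end{theorem}

We deduce this from a more general construction. Let $K$ be a compact geodesic space, $(o_n)_{n\geq1}$ a sequence of points of $K$, and $(\varepsilon_n)_{n\geq1}$ a sequence in $(0,1/2]$ that tends to $0$. Let $Y$ be obtained from $K$ by attaching, for each $n$, a \textit{branch} $I_n=[0,\varepsilon_n]$ whose origin is glued to $o_n$. With its length metric $d_Y$, the space $Y$ is compact and geodesic. The \textit{height} of $y\in Y$ is $h(y)=d_Y(y,K)$, and the \textit{tip} of $I_n$ is its point of height $\varepsilon_n$. For $x\in\R^3$, write $\|x\|=\max_i|x_i|$ and $\sigma(x)=x_1+x_2+x_3$. Set
$$M=\R^3\times Y,\qquad d_0\big((x,y),(x',y')\big)=\|x-x'\|+d_Y(y,y').$$

\begin{theorem}\label{thm:general}
For every $\eta>0$, there is a distance $d$ on $M$ with $d_0\leq d\leq(1+\eta)d_0$ and with the following properties.
\begin{enumerate}[(i)]
\item The space $(M,d)$ is proper and geodesic, and it is uniquely geodesic if $K$ is. Each slice $\{x\}\times Y$ is geodesically convex and is a rescaled copy of $Y$.
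\item Every geodesic of $(M,d)$ extends to a line.
\item For every sequence $(c_n)_{n\geq1}$ of nonnegative numbers, the function
\begin{equation}\label{eq:f}
f(x,y)=\begin{cases}c_n\,h(y)\,e^{4\sigma(x)/\varepsilon_n}&\text{if }y\in I_n,\\ 0&\text{if }y\in K\end{cases}
\end{equation}
is lower semicontinuous and geodesically convex on $(M,d)$.
\end{enumerate}
\end{theorem}

The distance $d$ is obtained by putting a weight on each of the two factors. Let $D$ be the diameter of $Y$ and fix $\delta>0$ such that
\begin{equation}\label{eq:delta}
\delta(32+2D)<1\qquad\text{and}\qquad e^{2\delta}\leq1+\eta.
\end{equation}
Let $\varphi(z)=1/(1+e^{-z})$ for $z\in\R$. We have $0<\varphi<1$, $0<\varphi'\leq\min(\varphi,1/4)$, $|\varphi''|\leq\varphi'$ and $\int_\R\varphi'=1$. Set
$$\lambda_n=\frac4{\varepsilon_n},\qquad\rho_n(u)=\min\Big(4,\frac1{\lambda_nu}\Big)\quad(0\leq u\leq\varepsilon_n).$$
The function $\rho_n$ is nonincreasing, and its mean value is
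\begin{equation}\label{eq:mean}
\frac1{\varepsilon_n}\int_0^{\varepsilon_n}\rho_n(u)\diff u=\frac{1+\log16}{4}<1.
\end{equation}
Define $\alpha:Y\to[0,1/2)$ by $\alpha=0$ on $K$ and $\alpha(y)=\int_0^{h(y)}\rho_n$ on $I_n$. The two weights are
$$a(z,y)=\exp\big(\delta\varphi(z)+2\delta\alpha(y)\varphi'(z)\big),\qquad b(z)=\exp\big(2\delta\varphi(z)\big),\qquad z\in\R,\ y\in Y.$$
When working on a given branch $I_n$, we identify a point with its height $u$, and we set
$$Q(z,u)=\frac{a(z,u)}{b(z)}\,\rho_n(u),\qquad R(z,u)=\frac{a(z,u)}{b(z)}\,\frac1{\lambda_nu},$$
the latter for $u>0$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}[(a)]
\item We have $1\leq a\leq b\leq e^{2\delta}\leq2$ and $0<\partial_za\leq b'\leq4\delta\varphi'\leq\delta$.
\item On $I_n$, we have $\partial_ua=b'Q$ and $0<Q\leq\rho_n$, and $Q$ is strictly decreasing in $z$.
\item For $u>0$, we have $Q\leq R$, and $R$ is decreasing in $u$. If $\mu\leq3$, then $Q(z,u)\leq\mu$ if and only if $R(z,u)\leq\mu$.
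\end{enumerate}
\end{lemma}

\begin{proof}
Since $0\leq2\alpha\varphi'\leq\varphi$, we have $e^{-\delta}\leq a/b\leq1$. Moreover,
$$0<\partial_z\log a=\delta(\varphi'+2\alpha\varphi'')<2\delta\varphi'=(\log b)'.$$
This gives (a) and shows that $a/b$ is strictly decreasing in $z$. Together with $\partial_ua=2\delta\varphi'\rho_na$, it gives (b). Next, $\partial_u\log R=2\delta\varphi'\rho_n-1/u<0$, because $\rho_n(u)\leq1/u$. Finally, $Q=\min(4a/b,R)$ and $4a/b\geq4e^{-\delta}>3$, which gives the rest of (c).
\end{proof}

\begin{definition}
A \emph{horizontal move} is a path in $M$ along which $y$ is constant and $x$ runs through a straight segment. Its cost is $\int a(\sigma(x),y)\,\|\mathrm{d}x\|$. A \emph{vertical move} is a path along which $x$ is constant and $y$ runs through a geodesic of $Y$. Its cost is $b(\sigma(x))$ times the length of that geodesic. A \emph{chain} is a finite concatenation of moves, and its cost is the sum of their costs. We let $d(p,q)$ be the infimum of the costs of the chains from $p$ to $q$.
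\end{definition}

By Lemma~\ref{lem:weights}(a), $d$ is a distance and $d_0\leq d\leq(1+\eta)d_0$. In particular, $(M,d)$ is proper.

We identify chains that differ only by subdivision of moves or by constant moves. Consider a chain from $p=(x,y)$ to $q=(x',y')$. Its horizontal moves form a polygonal path $\zeta:[0,T]\to\R^3$ from $x$ to $x'$, which we parametrize with unit speed for $\|\cdot\|$. Its vertical moves occur at times $0\leq t_1\leq\dots\leq t_N\leq T$, and the $j$-th one goes from $y_{j-1}$ to $y_j$, where $y_0=y$ and $y_N=y'$. We call $m=\sigma\circ\zeta$ the \textit{level function}. With $t_0=0$ and $t_{N+1}=T$, the cost is
\begin{equation}\label{eq:cost}
\sum_{j=0}^N\int_{t_j}^{t_{j+1}}a(m(t),y_j)\diff t+\sum_{j=1}^Nb(m(t_j))\,d_Y(y_{j-1},y_j).
\end{equation}

We now describe the chains that will turn out to minimize the cost. Let $\one=(1,1,1)$. For $T\geq\|x-x'\|$, define
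$$\xi_T(t)=\max\big(x-t\one,\ x'-(T-t)\one\big),\qquad0\leq t\leq T,$$
where the maximum is taken in each coordinate. This is a unit speed polygonal path from $x$ to $x'$. When $T=\|x-x'\|$, we call it the \textit{lowest path} from $x$ to $x'$. Its image in $\R^3/\R\one$ is a tropical segment in the max-plus convention.

Each coordinate of $\xi_T$ has slope $-1$ up to some time in $[0,T]$ and slope $1$ afterwards. Hence $m=\sigma\circ\xi_T$ is convex and piecewise affine, with slopes in $\{-3,-1,1,3\}$. It has a unique minimum point $t_{\min}$, and changing variables on each side of $t_{\min}$ gives
\begin{equation}\label{eq:integral}
\int_0^T\varphi'(m(t)+c)\diff t\leq2\qquad\text{for all }c\in\R.
\end{equation}
We denote the one-sided derivatives of $m$ by $m'_-$ and $m'_+$, with the conventions $m'_-(0)=-\infty$ and $m'_+(T)=+\infty$.

\begin{lemma}\label{lem:time}
Let $m=\sigma\circ\xi_T$. Let $r:\R\to\R$ be continuous, and assume that either $r=0$, or one of the functions $r,-r$ is positive and strictly decreasing. Then exactly one $t\in[0,T]$, denoted by $t(r)$, satisfies
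\begin{equation}\label{eq:switch}
m'_-(t)\leq r(m(t))\leq m'_+(t).
\end{equation}
Any primitive $G$ of $b'(m)\,(m'-r(m))$ is strictly decreasing on $[0,t(r)]$ and strictly increasing on $[t(r),T]$. We have $t(r)\leq t_{\min}$ if $r\leq0$, and $t(r)\geq t_{\min}$ if $r\geq0$. If $r>0$, then $t(r)$ is the smallest $t$ such that $r(m(t))\leq m'_+(t)$.
\end{lemma}

\begin{proof}
The case $r=0$ is clear, and replacing $t$ with $T-t$ reduces the case $r<0$ to the case $r>0$. So let $r>0$. Any minimum point of $G$ satisfies \eqref{eq:switch}.

Suppose that $t<T$ satisfies the right inequality in \eqref{eq:switch}. Then $m'_+(t)>0$. Thus, after time $t$, the function $m'$ is nondecreasing and $r(m)$ is strictly decreasing, so that $G'>0$ almost everywhere on $(t,T)$.

Suppose that $t>0$ satisfies the left inequality. For almost every $t'<t$, either $m'(t')<0$, or
$$0<m'(t')\leq m'_-(t)\leq r(m(t))<r(m(t')).$$
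In both cases, $G'(t')<0$. These two observations give the uniqueness of $t(r)$, the monotonicity of $G$ and the last assertion. Finally, $m'_+(t(r))>0$ implies $t(r)\geq t_{\min}$.
\end{proof}

A unit speed geodesic $\kappa:[0,\ell]\to Y$ consists of at most three \textit{phases}, in this order: a \textit{descent} along a branch, a \textit{crossing} inside $K$, and an \textit{ascent} along a branch. Any of them may be absent. We view a phase as a subinterval $P$ of $[0,\ell]$ of length $|P|>0$. The phases and the function $\alpha\circ\kappa$ depend only on the endpoints of $\kappa$. For $s$ in the interior of a phase $P$, Lemma~\ref{lem:weights}(b) gives $\partial_s\,a(z,\kappa(s))=b'(z)r_s(z)$, where
$$r_s(z)=\begin{cases}-Q(z,h(\kappa(s)))&\text{on the descent,}\\ 0&\text{on the crossing,}\\ Q(z,h(\kappa(s)))&\text{on the ascent.}\end{cases}$$
Let $r_P=|P|^{-1}\int_Pr_s\diff s$. Lemma~\ref{lem:time} applies to each $r_s$ and to each $r_P$.

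\begin{definition}
A chain from $(x,y)$ to $(x',y')$ is \emph{standard} if its horizontal moves form the lowest path from $x$ to $x'$, its vertical moves form a geodesic of $Y$ from $y$ to $y'$, and each phase $P$ of this geodesic is performed in a single move, at time $t_P=t(r_P)$.
\end{definition}

By Lemma~\ref{lem:time}, the times $t_P$ come in the same order as the phases. Hence there is exactly one standard chain for each geodesic of $Y$ from $y$ to $y'$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:main}
A chain from $p$ to $q$ has cost $d(p,q)$ if and only if it is standard.
\end{lemma}

\begin{proof}
Start with any chain from $p=(x,y)$ to $q=(x',y')$, with the notation of \eqref{eq:cost}. We turn it into a standard chain in four steps. Each step either leaves the chain unchanged or strictly lowers its cost. The last step also shows that all standard chains from $p$ to $q$ have the same cost, and the lemma follows.

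\medskip
\textit{Step 1: lowering the horizontal path.} The coordinates of $\zeta$ are $1$-Lipschitz, so $\zeta\geq\xi_T$ in each coordinate. Replace $\zeta$ with $\xi_T$, keeping the $t_j$ and the $y_j$. Since $a$ and $b$ are strictly increasing in $z$, the cost strictly decreases unless $\zeta=\xi_T$. From now on, $\zeta=\xi_T$ and \eqref{eq:integral} holds.

\medskip
\textit{Step 2: straightening the vertical path.} Let $L_j=\sum_{i\leq j}d_Y(y_{i-1},y_i)$, $\ell=d_Y(y,y')$ and $E=L_N-\ell$. Suppose that $E>0$. Choose a unit speed geodesic $\kappa$ from $y$ to $y'$ and replace $y_j$ with $\tilde y_j=\kappa(s_j)$, where $s_j=\min(L_j,\ell)$, the vertical moves being now taken along $\kappa$. No vertical move gets longer, and their total length drops by $E$. As $b\geq1$, the second sum in \eqref{eq:cost} decreases by at least $E$.

We claim that
\begin{equation}\label{eq:alpha}
\alpha(\tilde y_j)\leq\alpha(y_j)+4E.
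\end{equation}
This is trivial if $\tilde y_j\in K$, so let $\tilde y_j\in I_n\setminus K$. Let $h_n$ be the $1$-Lipschitz function equal to $h$ on $I_n$ and to $0$ elsewhere. Since $\tilde y_j$ lies on the descent or on the ascent of $\kappa$, we have
$$h_n(\tilde y_j)=h_n(y)-s_j\qquad\text{or}\qquad h_n(\tilde y_j)=h_n(y')-(\ell-s_j).$$
On the other hand, $d_Y(y,y_j)\leq L_j\leq s_j+E$ and $d_Y(y_j,y')\leq L_N-L_j\leq\ell-s_j+E$. In both cases, $h_n(y_j)\geq h_n(\tilde y_j)-E$. As $\alpha(y_j)\geq\int_0^{h_n(y_j)}\rho_n$ and $\rho_n\leq4$, this proves \eqref{eq:alpha}.

As a function of $\alpha\in[0,1/2)$, the weight $a$ is increasing, with derivative $2\delta\varphi'a\leq4\delta\varphi'$. By \eqref{eq:alpha} and \eqref{eq:integral}, the first sum in \eqref{eq:cost} increases by at most $32\delta E<E$. So the cost strictly decreases. From now on, the vertical moves form a geodesic $\kappa:[0,\ell]\to Y$.

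\medskip
\textit{Step 3: shortening the horizontal path.} Let $T_0=\|x-x'\|$ and suppose that $T=T_0+2\beta$ with $\beta>0$. Then
$$\xi_T(t+\beta)=\xi_{T_0}(t)-\beta\one\qquad(0\leq t\leq T_0).$$
Let $\pi(t)$ be the point of $[0,T_0]$ nearest to $t-\beta$. Replace $\xi_T$ with $\xi_{T_0}$ and each $t_j$ with $\pi(t_j)$. For all $t\in[0,T]$,
$$\sigma\big(\xi_{T_0}(\pi(t))\big)\leq m(t)+3\beta.$$
Indeed, equality holds on $[\beta,T-\beta]$, and on the two remaining intervals the inequality follows from $|m'|\leq3$.

Dropping these two intervals from the first sum in \eqref{eq:cost} saves at least $2\beta$. By Lemma~\ref{lem:weights}(a) and \eqref{eq:integral}, the rest of that sum increases by at most
$$\int_0^{3\beta}\int_0^T4\delta\,\varphi'(m(t)+c)\diff t\diff c\leq24\delta\beta.$$
The second sum increases by at most $3\delta\beta D$, since $b'\leq\delta$ and $\ell\leq D$. By \eqref{eq:delta}, $(24+3D)\delta<2$, so the cost strictly decreases. From now on, the horizontal path is the lowest path.

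\medskip
\textit{Step 4: timing the vertical moves.} Let $\tau(s)\in[0,T]$ be the time of the vertical move that passes through $\kappa(s)$. This defines a nondecreasing step function, up to finitely many values. By Fubini's theorem, the cost \eqref{eq:cost} equals
\begin{equation}\label{eq:fubini}
\int_0^Ta(m(t),y)\diff t+\int_0^\ell G_s(\tau(s))\diff s,
\end{equation}
where
$$G_s(t)=b(m(t))+\int_t^Tb'(m(t'))\,r_s(m(t'))\diff t'.$$
The function $G_s$ is a primitive of $b'(m)(m'-r_s(m))$. By Lemma~\ref{lem:time}, it is strictly decreasing before $\theta(s)=t(r_s)$ and strictly increasing afterwards.

The function $\theta$ is nonincreasing in the interior of each phase. On the crossing, it is constant. On the ascent, $\theta(s)$ is the smallest $t$ such that $Q(m(t),u)\leq m'_+(t)$, where $u=h(\kappa(s))$. This inequality always holds for $t=T$. For $t<T$, we have $m'_+(t)\leq3$, so by Lemma~\ref{lem:weights}(c) it is equivalent to $R(m(t),u)\leq m'_+(t)$, and it persists when $u$ increases. Hence $\theta$ is nonincreasing. On the descent, the same argument applied to $t\mapsto m(T-t)$ shows that $T-\theta$ is a nonincreasing function of $u$. As $u$ decreases with $s$, the conclusion is the same.

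Fix a phase $P$. For $s$ in its interior, let $J_s$ be the closed interval with endpoints $\tau(s)$ and $\theta(s)$. If $s<s'$, then $\tau(s)\leq\tau(s')$ and $\theta(s')\leq\theta(s)$, so $J_s$ meets $J_{s'}$. Hence all the $J_s$ have a common point $\bar t$. We get $G_s(\tau(s))\geq G_s(\bar t)$, with equality only if $\tau(s)=\bar t$. Lemma~\ref{lem:time}, applied to $r_P$ and to $|P|^{-1}\int_PG_s\diff s$, now yields
$$\int_PG_s(\tau(s))\diff s\geq\int_PG_s(\bar t)\diff s\geq\int_PG_s(t_P)\diff s,$$
with equality throughout only if $\tau=t_P$ almost everywhere on $P$. Thus replacing our chain with the standard chain associated with $\kappa$ strictly lowers the cost, unless the two coincide. Finally, the functions $G_s$ do not depend on the choice of $\kappa$, so by \eqref{eq:fubini} all standard chains from $p$ to $q$ have the same cost.
\end{proof}

In particular, the reverse of a standard chain is standard. We now establish the two properties of standard chains for which the weights were designed.

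\begin{lemma}\label{lem:extend}
Every standard chain can be prolonged, by a nonconstant move, to a standard chain.
\end{lemma}

\begin{proof}
Consider a standard chain from $(x,y)$ to $(x',y')$, and let $T=\|x-x'\|$. Choose $i$ with $|x'_i-x_i|=T$. Define $v\in\{-1,1\}^3$ by letting $v_i$ be the sign of $x'_i-x_i$ (with $v_i=1$ if $T=0$) and $v_j=1$ for $j\neq i$. For $\beta>0$, we have $\|x'+\beta v-x\|=T+\beta$.

The lowest path from $x$ to $x'+\beta v$ is the lowest path from $x$ to $x'$, followed by a segment in the direction $v$. Indeed, its $j$-th coordinate is $\max(x_j-t,x'_j-T+t)$ if $v_j=1$, and it is $x_j-t$ if $v_j=-1$. Since its level function is convex, and since at most one coordinate of $v$ is negative,
\begin{equation}\label{eq:v}
\sigma(v)\geq\max\big(1,m'_-(T)\big).
\end{equation}

Append to the chain the horizontal move from $x'$ to $x'+\beta v$. The only change in the conditions \eqref{eq:switch} is that $m'_+(T)$ becomes $\sigma(v)$. So the new chain is standard, unless some phase $P$ satisfies
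$$t_P=T\qquad\text{and}\qquad r_P(m(T))>\sigma(v).$$

In this remaining case, we prolong the original chain vertically instead. By \eqref{eq:v}, $r_P(m(T))>1$. So $P$ is an ascent, say from height $u_0$ to height $u_1$ in $I_n$, and it is the last move of the chain. By Lemma~\ref{lem:weights}(b), the mean of $\rho_n$ over $[u_0,u_1]$ exceeds $1$. But $\rho_n$ is nonincreasing, so its mean over $[u_0,\varepsilon_n]$ is less than $1$, by \eqref{eq:mean}. Therefore $u_1<\varepsilon_n$, and the ascent can be prolonged. This does not affect the other phases. The strict inequality $r_P(m(T))>m'_-(T)$, which follows from \eqref{eq:v}, persists if the prolongation is short enough. Then \eqref{eq:switch} still holds at $t=T$, and the prolonged chain is standard.
\end{proof}

\begin{lemma}\label{lem:convex}
The function $f$ in \eqref{eq:f} is convex along every standard chain parametrized by cost.
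\end{lemma}

\begin{proof}
Along the chain, $f$ is continuous and piecewise $C^1$, so it suffices to show that its slope is nondecreasing. Over $K$, the function $f$ takes its minimum value $0$. At such points, the left slope is nonpositive and the right slope is nonnegative. We may therefore restrict our attention to points $(x,y)$ with $y\in I_n$ and $u=h(y)>0$, where $c_n>0$. Write $z=\sigma(x)$, so that $f=c_nue^{\lambda_nz}$, and set
$$H(z,u)=\frac{c_n\lambda_nue^{\lambda_nz}}{a(z,u)}.$$
This function is positive. It is increasing in $z$, because $\partial_z\log a\leq\delta<\lambda_n$. The slope of $f$ is
$$m'(t)\,H(m(t),u)\quad\text{along horizontal moves,}\qquad\frac{c_ne^{\lambda_nz}}{b(z)}=R(z,u)\,H(z,u)\quad\text{along the ascent.}$$

Along consecutive horizontal moves, $u$ is constant and $m$ is convex. Before $t_{\min}$, the slope is negative, and both $|m'|$ and $H(m,u)$ are nonincreasing. After $t_{\min}$, it is positive, and both factors are nondecreasing. So the slope is nondecreasing. Along a vertical move, it is constant. Two vertical phases can only meet over $K$. It remains to examine the junctions between horizontal and vertical moves. By reversing the chain, it is enough to treat the ascent.

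Let the ascent $P$ go from height $u_0$ to height $u_1$, and let $z=m(t_P)$. Recall that $r_P(z)$ is the mean of $Q(z,\cdot)$ over $[u_0,u_1]$. If $u_0>0$ and $P$ is preceded by a horizontal move, then \eqref{eq:switch} and Lemma~\ref{lem:weights}(c) give
$$m'_-(t_P)\leq r_P(z)\leq R(z,u_0).$$
If $P$ is followed by a horizontal move, then $r_P(z)\leq m'_+(t_P)\leq3$. So $Q(z,u)\leq m'_+(t_P)$ for some $u\in(u_0,u_1)$, and Lemma~\ref{lem:weights}(c) gives
$$R(z,u_1)\leq R(z,u)\leq m'_+(t_P).$$
Multiplying these inequalities by $H(z,u_0)$ and $H(z,u_1)$ respectively, we see that the slope does not decrease at either junction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We already know that $d_0\leq d\leq(1+\eta)d_0$ and that $M$ is proper. Any portion of a chain of minimal cost has minimal cost. Hence, by Lemma~\ref{lem:main}, standard chains parametrized by cost are geodesics, and $M$ is geodesic.

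Let $\gamma$ be any geodesic from $p$ to $q$ and let $t\in[0,1]$. A standard chain from $p$ to $\gamma(t)$, followed by one from $\gamma(t)$ to $q$, has cost $d(p,q)$, so it is standard. Thus $\gamma(t)$ is the point reached at cost $t\,d(p,q)$ on some standard chain from $p$ to $q$. If $K$ is uniquely geodesic, this chain is unique, and so is $\gamma$. If $p,q\in\{x\}\times Y$, the chain is purely vertical, and its cost is $b(\sigma(x))$ times the distance in $Y$. This proves (i).

The same description of $\gamma(t)$ and Lemma~\ref{lem:convex} give $f(\gamma(t))\leq(1-t)f(p)+tf(q)$. Moreover, $f$ is nonnegative, vanishes on the closed set $\R^3\times K$ and is continuous outside of it. So it is lower semicontinuous, which proves (iii).

For (ii), let $p\neq q$. Choose a point $w$ that maximizes $d(q,\cdot)$ on the nonempty compact set
$$W=\{w\in M:\ d(p,w)=d(p,q)+d(q,w),\ d(q,w)\leq1\}.$$
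By Lemmas~\ref{lem:main} and~\ref{lem:extend}, there are points $w'\neq w$ arbitrarily close to $w$ such that
$$d(p,w')=d(p,w)+d(w,w')=d(p,q)+d(q,w)+d(w,w').$$
The triangle inequality then forces $d(q,w')=d(q,w)+d(w,w')$. If $d(q,w)<1$, we could take $w'\in W$, contradicting the choice of $w$. So $d(q,w)=1$, and any geodesic from $p$ to $q$ can be prolonged by length $1$ beyond $q$. Repeating this alternately at both ends produces a line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Theorem~\ref{thm:general}, take $c_n=\varepsilon_n^{-1}e^{4n/\varepsilon_n}$. If $y$ is the tip of $I_n$, then $f(x,y)=e^{4(\sigma(x)+n)/\varepsilon_n}$, which tends to infinity with $n$, for every $x$. Let $S\subseteq K$ be the set of limits of subsequences of $(o_n)$, which is nonempty. Since $\varepsilon_n\to0$, the function $f$ is unbounded in every neighborhood of every point of $\R^3\times S$. Any point of $Y\setminus S$ has a neighborhood that meets only finitely many branches. Therefore,
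\begin{equation}\label{eq:disc}
\text{the set of discontinuity points of $f$ is exactly }\R^3\times S.
\end{equation}
Now let $K$ be a point or a segment. Then $M$ is uniquely geodesic. It is a countable union of closed subsets that are bi-Lipschitz to $\R^3\times[0,1]$, so its topological and Hausdorff dimensions are equal to $4$.
\end{proof}

On a Riemannian manifold, real-valued convex functions are differentiable almost everywhere \cite[Corollary 1]{brunelpansu}. In our setting, they need not even be continuous almost everywhere. We denote the $k$-dimensional Hausdorff measure by $\Haus^k$.

\begin{corollary}\label{cor:measure}
In Theorem~\ref{thm:main}, one can require that $M$ is bi-Lipschitz to a subset of $\R^5$, that $C^{-1}r^4\leq\Haus^4(B(p,r))\leq Cr^4$ for some constant $C$ and all $p\in M$, $r\in(0,1]$, and that $f$ is discontinuous on a set of positive $\Haus^4$-measure.
\end{corollary}

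\begin{proof}
Let $K=[0,1]$ and let $S\subset K$ be a Cantor set of positive length containing $0$ and $1$. Write the components of $K\setminus S$ as $(o_n-\varepsilon_n,o_n+\varepsilon_n)$. The limits of subsequences of $(o_n)$ are exactly the points of $S$. Since $|o_n-o_k|\geq\varepsilon_n+\varepsilon_k$ for $n\neq k$, drawing $K$ horizontally and the branches vertically gives a bi-Lipschitz embedding of $Y$ in $\R^2$.

Consider a ball of $Y$ of radius $r\leq1$. Its $\Haus^1$-measure is at least $r/2$, since $Y$ is geodesic with diameter at least $1$. The origins of the branches that meet it lie in an interval $J$ of length $2r$. For all but at most two of these branches, $(o_n-\varepsilon_n,o_n+\varepsilon_n)\subseteq J$, and such branches have total length at most $r$. The segment $K$ and each exceptional branch contribute at most $2r$. So the ball has measure at most $7r$.

Hence the product of the Lebesgue measure on $\R^3$ with $\Haus^1$ gives to each ball of $M$ of radius $r\leq1$ a mass comparable to $r^4$. This product measure is therefore comparable to $\Haus^4$, and we conclude by \eqref{eq:disc}.
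\end{proof}

\section{Sets of discontinuity}

Other choices in Theorem~\ref{thm:general} give further examples. First, let $K$ be a point, $\varepsilon_n=1/(2n)$ and $c_n=2n$. Up to scaling, the convex slice $\{0\}\times Y$ is the compact star of \cite[Section 3]{brunelpansu}. On this slice, $f$ increases linearly from $0$ to $1$ along each branch, so it is the discontinuous function considered there. Thus that example persists inside a proper space all of whose points are geodesically interior.

Next, every nonempty closed set $S\subseteq K$ can occur in \eqref{eq:disc}: let $(o_n)$ list each point of a countable dense subset of $S$ infinitely often. If $K=S$ is the Euclidean unit square, then $M$ is uniquely geodesic of Hausdorff dimension $5$, and $f$ is discontinuous $\Haus^5$-almost everywhere, because the sets $\R^3\times I_n$ are $\Haus^5$-null.

The proof in \cite{brunelpansu} rests on the fact that every point of a Riemannian manifold has a neighborhood contained in an iterated simplex. This fails in our spaces. Indeed, for the function in \eqref{eq:disc}, every finite set lies in a sublevel set, which is closed and geodesically convex. Hence no point of $\R^3\times S$ has a neighborhood contained in the closed convex hull of finitely many points.

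In all these examples, the set of discontinuity points is closed, unbounded and nowhere dense. For lower semicontinuous functions, these three features cannot be avoided. The first part of the following lemma is essentially \cite[Lemma 4.3]{lewis}.

\begin{lemma}\label{lem:general}
Let $M$ be a proper geodesic space in which every geodesic extends to a line. Let $f:M\to\R$ be geodesically convex, and let $Z$ be its set of discontinuity points.
\begin{enumerate}[(a)]
\item The set $Z$ is closed, and $f$ is locally Lipschitz on $M\setminus Z$.
\item Every point of $Z$ is the origin of a geodesic ray contained in $Z$.
\item If $f$ is lower semicontinuous, then $Z$ is nowhere dense.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $f\leq C$ on $B(p,r)$. For each $q$ in this ball, $p$ is the midpoint of a geodesic starting at $q$, so $f(q)\geq2f(p)-C$. For distinct $q,q'\in B(p,r/2)$, prolonging a geodesic from $q$ to $q'$ by length $r/2$ gives
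$$\frac{f(q')-f(q)}{d(q,q')}\leq\frac{2(C-f(p))}{r/2}.$$
Hence $f$ is Lipschitz near $p$. So $Z$ is the set of points near which $f$ is not bounded from above, and (a) follows.

If $p\in Z$, choose $p_n\to p$ with $f(p)<f(p_n)\to\infty$, and unit speed rays $\gamma_n$ from $p$ through $p_n$. Since $M$ is proper, a subsequence converges to a ray $\gamma$. For $t>0$ and $n$ large, convexity gives $f(\gamma_n(t))\geq f(p_n)$. Thus $\gamma(t)\in Z$, which proves (b).

Finally, if $f$ is lower semicontinuous, the sets $\{f\leq k\}$, $k\geq1$, are closed and cover $M$. By Baire's theorem, the union of their interiors is dense. This union is $M\setminus Z$.
\end{proof}

By Corollary~\ref{cor:measure}, ``nowhere dense'' cannot be replaced with ``of measure zero'' in (c). We do not know whether (c) holds without lower semicontinuity, nor whether $4$ is the smallest possible dimension in Theorem~\ref{thm:main}.

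\end{document}
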